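# A Complete Saturation of Worst-Case Optimal Size for Function-Free Theory Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Rouveirol generalises an example in presence of a definite domain theory in two steps. *Saturation* reformulates the example with the theory, and *Truncation* then inverts θ-subsumption. Her completeness theorem covers hypotheses that derive the head of the example in one application. We describe *Staged Saturation*, whose truncations are exactly the definite clauses that explain the example, whatever their head and however often they are applied.

For function-free languages, we determine how large any such reformulation must be. With $n$ terms and hypotheses for a target predicate of arity $r\ge1$, our operator returns at most $\lfloor e\,(n^r-1)!\rfloor$ clauses, each with at most $n^{n^r}$ variables. For every $n\ge\max(r,2)$, neither number can be lowered. On examples that contain a certain linear-size set of literals, the output is the unique smallest possible one. A lower bound of $(n^r-1)!$ persists for short, connex, determinate hypotheses, even if Truncation is replaced by inversion of implication. Finally, deciding whether the original Saturation reaches every explanation for the target predicate is NEXPTIME-complete for function-free inputs of arity at most two.

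## 1 Introduction.

### 1.1 Motivations.

Let $T$ be a definite program and $E$ a definite clause with $T\not\models E$. Theory completion looks for a definite clause $G$ such that $T,G\models E$. We call such a clause an *explanation* of $E$. The ITOU system [Rouveirol 92] separates this search into a deductive step and an inductive step. Once the first is done, the theory can be put aside: every clause built by the second step is an explanation.

Theorem 3 of [Rouveirol 92] says which explanations are obtained, and it carries two restrictions. The hypothesis must have the head of the example. It must also be *relevant*, which means that its body can be derived from the body of the example by $T$ alone. The second restriction excludes the usual recursive definitions.

Later work removed these restrictions at a price (section 6). The enlarged bottom clause of [Muggleton 98] is complete, and polynomial for function-free clauses of bounded arity, but its truncations need not be explanations. The sound and complete methods of [Yamamoto et al. 12] and [Toth 14] generalise whole ground theories. Finite clauses whose truncations are exactly the generalisations are known for function-free examples without a domain theory [Idestam-Almquist 95]. To our knowledge, the size that an exact reformulation must have for definite hypotheses was not known.

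This paper removes both restrictions and settles the question of size. Section 2 defines Staged Saturation. Section 3 proves that it is sound and complete for arbitrary definite theories, and bounds its size in the function-free case. This is the case in which ITOU runs, since it flattens its input. Section 4 contains the main results: the worst-case bounds are exact, and on a large class of examples not one literal can be saved. Section 5 examines the usual means of control. We then discuss related works. The proofs are in the annex.

### 1.2 Notations.

We fix a first order language $\mathcal L$ without equality, a finite definite program $T$ of $\mathcal L$, and a *failure example* $E$, that is, a definite clause of $\mathcal L$ with $T\not\models E$. A *hypothesis* is a finite definite clause of $\mathcal L$.

We write $G\preceq S$ when $G$ θ-subsumes $S$: for some $\theta$, $head(G)\theta=head(S)$ and $body(G)\theta\subseteq body(S)$. The body of $S$ may be infinite. Following Theorem 2 of [Rouveirol 92], we take the *truncations* of $S$ to be the hypotheses $G\preceq S$.

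Replacing the variables of $E$ by distinct constants outside $\mathcal L$ gives a ground clause $h\leftarrow B$. Let $U$ be the set of ground terms built from $\mathcal L$ and these constants (we add one new constant if $U$ would be empty). For a set $X$ of ground atoms, $cl(X)$ is the least Herbrand model of $T\cup X$ over $U$. We put $M_0=cl(B)$, so that $h\notin M_0$. Rouveirol's saturation of $E$ is $h\leftarrow M_0$, deskolemised.

By Herbrand's theorem, $G$ explains $E$ iff $T\cup B\cup\Gamma\models h$ for some finite set $\Gamma$ of ground instances of $G$. The least size of such a $\Gamma$ is the *number of uses* of $G$.

## 2 Staged Saturation

### 2.1 Generalisations that Saturation loses

Take a simplified version of the columns in Rouveirol's arch domain. The theory knows only the columns made of one brick, and the example has three bricks:

$$\begin{array}{ll}
T: & column(X)\leftarrow on(X,Y)\wedge ground(Y).\\
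E: & column(V_1)\leftarrow on(V_1,V_2)\wedge on(V_2,V_3)\wedge on(V_3,V_4)\wedge ground(V_4).
\end{array}$$

Saturation adds the single literal $column(V_3)$. The missing rule

$$G:\quad column(V_1)\leftarrow on(V_1,V_2)\wedge column(V_2)$$

explains $E$ and has the same head, yet it is not a truncation of the saturated clause. It is used twice, and the second use depends on the first. We therefore saturate once before each use, and merge the results into one clause.

### 2.2 Formalization

**Definition 1:** Let $\alpha=(a_1,\dots,a_d)$, $d\ge1$, be a sequence of ground atoms with the same predicate. Put $M_i^\alpha=cl(B\cup\{a_1,\dots,a_i\})$. The sequence is a *staging* if

- $a_i\notin M^\alpha_{i-1}$ for every $i$, and
- $h\notin M^\alpha_{d-1}$ and $h\in M^\alpha_d$.

The atoms of a staging are distinct, and no staging is a proper prefix of another.

The merging is the anti-unification of [Plotkin 70]. For $t_1,\dots,t_d\in U$ we define a term $\langle t_1,\dots,t_d\rangle$ of $\mathcal L$. If all the $t_i$ start with the same function symbol or constant of $\mathcal L$, we keep this symbol and proceed argument by argument. Otherwise the term is a variable $X_{t_1\dots t_d}$ reserved for this tuple. Atoms with the same predicate are merged argument by argument. The substitution $\pi_i$ that sends each $X_{t_1\dots t_d}$ to $t_i$ satisfies $\langle t_1,\dots,t_d\rangle\pi_i=t_i$.

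**Definition 2:** The *saturation of $E$ along* $\alpha$ is the clause

$$S_\alpha:\quad \langle a_1,\dots,a_d\rangle\leftarrow\{\langle b_1,\dots,b_d\rangle \mid b_i\in M^\alpha_{i-1},\text{ all } b_i\text{ with the same predicate}\}.$$

The sequence $(h)$ is always a staging, and $S_{(h)}$ is Rouveirol's saturation.

Some stagings are superfluous. Call an atom *live* if its predicate occurs in $M_0$, and let $live(M)$ be the set of live atoms of $M$.

**Definition 3:** For stagings $\alpha=(a_1,\dots,a_d)$ and $\beta=(b_1,\dots,b_{d'})$, we write $\alpha\le\beta$ if for every $j\le d'$ there is an $i\le d$ with
$$a_i=b_j\quad\text{and}\quad live(M^\alpha_{i-1})\subseteq live(M^\beta_{j-1}).$$

This relation is reflexive and transitive. Checking it needs no subsumption test.

### 2.3 Algorithm and example

Suppose that $\mathcal L$ is *function-free*: it has finitely many predicates and constants, and no other function symbol. There are then finitely many stagings, and each $S_\alpha$ is finite. Fix the head predicate $p$ of the hypotheses sought. It need not be the head predicate of $E$.

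**Algorithm 1: Staged Saturation**

```
PROCEDURE staged-saturation(E, T, p)
    skolemise E into h <- B
    Open := { empty sequence };  St := {}
    while Open is not empty do
        remove a sequence α from Open
        M := cl(B ∪ atoms of α)
        if h ∈ M then add α to St
        else add (α, a) to Open for every ground p-atom a ∉ M
    endwhile
    R := one staging from each maximal class of (St, ≤)
    return { S_α | α ∈ R }
endproc
```

We keep the name $R$ for the set of retained stagings, and write $Sat^*(E)$ for the output.

In the column example, skolemise $V_i$ to $i$. Then $\alpha=(column(2),column(1))$ is a staging, and

$$S_\alpha:\ column(X_{21})\leftarrow ground(X_{44})\wedge column(X_{33})\wedge column(X_{32})\wedge\bigwedge_{1\le i,j\le3}on(X_{ij},X_{i+1,j+1}).$$

Dropping all body literals except $on(X_{21},X_{32})$ and $column(X_{32})$ gives the missing rule.

## 3 Coupling Staged Saturation and Truncation

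The first theorem allows function symbols.

**Theorem 1:** A hypothesis $G$ explains $E$ with at most $d$ uses iff $G$ is a truncation of $S_\alpha$ for some staging $\alpha$ of length at most $d$. In particular, the truncations of the clauses $S_\alpha$ are exactly the explanations of $E$.

Rouveirol's theorem describes the contribution of the one staging $(h)$. With function symbols there may be infinitely many stagings, and their saturations may be infinite, as hers may be.

*In all the theorems that follow, $\mathcal L$ is function-free, and hypotheses and stagings have a fixed head predicate $p$ of arity $r$.* Different head predicates can be treated separately, since subsumption preserves them. We assume that an explanation exists, and put:

- $n=|U|$, the number of terms (variables of $E$ and constants);
- $N=n^r$, the number of ground $p$-atoms;
- $A$, the number of all ground atoms;
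- $u$, the largest number of uses of an explanation.

**Definition 4:** A *basis* for $E$ is a set of hypotheses whose truncations are exactly the explanations of $E$. Its *size* is its total number of literals.

A basis is what any sound and complete replacement for Saturation has to hand over to Truncation.

**Theorem 2:**

1. $Sat^*(E)$ is a basis. It has at most $N!$ clauses, each with at most $n^N$ variables.
2. If $p$ is the head predicate of $E$ and $N\ge2$, it has at most $\lfloor e\,(N-1)!\rfloor$ clauses.
3. We have $u\le N$, and the saturations along the stagings of length at most $u$ form a basis of size at most $(A+1)^{2u}$.

For a fixed set of predicates and $n\ge2$, the last bound is $n^{O(u)}$, and hence at most $2^{O(n^r\log n)}$.

## 4 Optimality of Staged Saturation

### 4.1 Examples that carry a counter

**Definition 5:** Let $n\ge2$, and number the elements of $U$ from $0$ to $n-1$. The *counter* on $U$ consists of the following $3n+4$ atoms:

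- $null(0,1)$, and $null(x,0)$ for $x\ne0$;
- $nand(a,b,1-ab)$ for $a,b\in\{0,1\}$;
- $add(x,b,(x+b)\bmod n)$ for $x\in U$ and $b\in\{0,1\}$.

We say that $E$ *carries a counter* if, for some numbering, these are exactly the atoms of $B$ with these three predicates. The three predicates must differ from $p$ and occur neither in $T$ nor in $h$.

The numbers are only names for the terms. A counter with three new predicates can be added to any example with at least two terms, and it takes part in no deduction with $T$.

**Theorem 3:** Let $T$ be any function-free definite theory, and let $E$ carry a counter.

1. For each $\alpha\in R$, every basis has a clause that contains a variant of $S_\alpha$, and these clauses can be chosen distinct for distinct $\alpha$. Hence $Sat^*(E)$ is the unique basis of least size, up to renaming of variables.
2. If $\alpha$ has length $d$, then $S_\alpha$ has exactly $n^d$ distinct terms. The longest staging of $R$ has length $u$.
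3. The least size of a basis lies between $n^u$ and $(A+1)^{2u}$.

For these examples and a fixed set of predicates, the least size is therefore $n^{\Theta(u)}$. A class of such examples has polynomial bases iff the number of uses is bounded on it.

### 4.2 The worst case

For $r\ge1$, let $T_r$ consist of the single non-recursive clause

$$q(X_1,\dots,X_r,X_1)\leftarrow p(X_1,\dots,X_r).$$

The language has no constants, and its predicates are $p$, $q$ and those of the counter. For $n\ge\max(r,2)$, let $E_{r,n}$ be the example with $n$ variables whose skolemised form is

$$p(0,1,\dots,r-1)\leftarrow q(0,\dots,0,1)\wedge\text{the counter on }\{0,\dots,n-1\}.$$

Its body has only $3n+5$ literals.

**Theorem 4:** Given $T_r$, every basis for $E_{r,n}$ has at least $\lfloor e\,(N-1)!\rfloor$ clauses. At least $(N-1)!$ of them have $n^N$ variables or more.

Thus, when $p$ is the head predicate of the example, the bounds of Theorem 2 on clauses and on variables are attained simultaneously.

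A single bottom clause with several positive literals does not avoid them. Suppose that the hypotheses subsuming such a clause of $\mathcal L$ are exactly the explanations. Keeping one positive $p$-literal at a time then gives a basis. For $E_{r,n}$, the clause must have at least $\lfloor e\,(N-1)!\rfloor$ positive literals and $n^N$ variables.

### 4.3 Arbitrary domain theories

Exponential growth is not peculiar to $T_r$. It appears as soon as the saturated example contains one instance of the target concept, as in the column example.

**Theorem 5:** Let $T$ be any function-free definite theory. Let $E$ be a failure example with $n_0$ terms and head predicate $p$ of arity $r\ge1$, such that $M_0$ contains a $p$-atom. For $n\ge\max(n_0,2)$, form $E_n$ by adding $n-n_0$ variables and a counter, with new predicates, on all $n$ terms. Put $m=\lfloor(n-n_0)/r\rfloor$.

Then $E_n$ is a failure example, and every basis for it has at least $m!$ clauses with at least $n^{m+1}$ distinct terms each.

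For a unary concept, Theorems 2 and 5 give least size $2^{\Theta(n\log n)}$ for every such $T$ and $E$.

## 5 Elements of Control

### 5.1 Biases and stronger generalisation operators

One may hope for a smaller reformulation by asking only for short hypotheses, or by using the connection and the functional relations of [Rouveirol 92]. One may also strengthen Truncation, as long as it remains a generalisation step that ignores the theory. The strongest such step is inversion of implication.

A clause is *strongly connex* if chains of body literals that share variables link every body literal to a head variable, and the head variables to one another. We call it *determinate* if its body can be ordered so that, given the head variables, each literal introduces new variables only as outputs of a functional relation. The three counter predicates are functional in their last argument.

**Theorem 6:** For each $r\ge1$ there is a constant $\kappa\ge1$ such that, given $T_r$, each $E_{r,n}$ has a set $W$ of $(N-1)!$ explanations with the following properties.

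1. Each member of $W$ has the head of $E_{r,n}$, has at most $\kappa N$ literals, and is strongly connex and determinate.
2. Let $\mathcal S$ be any set of finite clauses without equality, definite or not, with $T_r,S\models E_{r,n}$ for all $S\in\mathcal S$. If every member of $W$ logically implies a member of $\mathcal S$, then $\mathcal S$ has at least $(N-1)!$ positive literals in all.

**Corollary:** Fix $r\ge1$, the theory $T_r$ and its language. Consider the least size of a set of explanations whose truncations include all explanations with at most $k$ literals. Its worst case over examples with at most $n$ variables is $2^{\Theta(\mu\log\mu)}$, as $\mu=\min(k,n^r)$ grows.

For $k\le n^r$, no reformulation does better in the worst case than listing the short explanations one by one, up to a constant factor in the exponent.

### 5.2 Testing whether Saturation suffices

A system could try to call Staged Saturation only when it is needed. By Theorem 2, the original operator is complete on $E$ iff $S_\alpha\preceq S_{(h)}$ for all $\alpha\in R$. This criterion cannot be replaced by an easy one.

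**Theorem 7:** The following problem is NEXPTIME-complete. Given a function-free definite theory $T$ and a failure example $E$, with predicates of arity at most two, is every explanation with the head predicate of $E$ a truncation of Rouveirol's saturation? Here $\mathcal L$ consists of the symbols of $T$ and $E$. Hardness holds even when $T$ is one ground clause.

## 6 Related works

### 6.1 ITOU and bottom clauses

Saturation is closely tied to the generalised subsumption of [Buntine 88]. The bottom clause of [Muggleton 95] also allows other heads. [Yamamoto 97] showed that it is complete for relative subsumption but not for entailment, and [Yamamoto 98] compares it with Saturation.

[Muggleton 98] restores completeness by enlarging the bottom clause, with a polynomial bound for function-free clauses of bounded arity. Theorem 4 shows that no clause of polynomial size can be both sound and complete, however it is constructed.

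### 6.2 Complete methods based on ground theories

CF-induction [Inoue 04] and connected theories [Kimber et al. 09] reach hypotheses that are used several times. [Yamamoto et al. 12] and [Toth 14] showed that inverse subsumption between theories suffices for completeness.

The ground clauses $a_i\leftarrow M^\alpha_{i-1}$ of a staging are essentially a connected theory with one clause per layer. Theorem 1 combines that idea with Plotkin's construction, and we claim little novelty for it on its own. Least generalisations of bottom clauses also appear in [Ito and Yamamoto 98]. Our contribution is the determination of the optimal reformulation and of its cost, in Theorems 2 to 7.

### 6.3 Expansions and self-saturations

Without a domain theory, [Idestam-Almquist 95] reduces implication to subsumption by splitting a clause on new literals and taking the least generalisation of the parts. The clause $S_\alpha$ is a definite, theory-relative analogue of his expansions.

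[Muggleton and Page 94] study the related self-saturations, and show that finite ones need not exist when function symbols are present. [Nienhuys-Cheng and de Wolf 96] use similar methods to obtain least generalisations under implication for function-free clauses. These results concern existence, and do not give the optimal size.

### 6.4 Products of structures

Anti-unification of function-free clauses is a direct product. Exponential lower bounds for queries that fit several given examples are proved in [ten Cate et al. 23]. Here there is one example, and the factors come from the repeated uses of the hypothesis.

Lemma 3 below says that the counter is strongly rigid in the sense of [Rosenberg 73]. Theorem 7 rests on the hardness of the product homomorphism problem [Willard 10], [ten Cate and Dalmau 12]. Its reduction adapts the one that the latter paper gives for query definability.

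## 7 Conclusion

The separation of a deductive step from an inductive step extends to all single definite clause explanations. For function-free languages its worst-case cost is now known, and Staged Saturation achieves it. On examples that carry a counter, the cost is governed by one parameter, the number of times an explanation has to be used.

Without a counter, $Sat^*(E)$ need not be the smallest basis. It would be useful to find natural classes of examples that have small bases although their explanations are used many times.

## ANNEX

### Proof of Theorem 1

The first lemma is Plotkin's argument.

**Lemma 1:** Let $\alpha=(a_1,\dots,a_d)$ be a staging. A hypothesis $G$ satisfies $G\preceq S_\alpha$ iff there are ground substitutions $\theta_1,\dots,\theta_d$ with $head(G)\theta_i=a_i$ and $body(G)\theta_i\subseteq M^\alpha_{i-1}$.

*Proof:* If $\theta$ maps $G$ into $S_\alpha$, take $\theta_i=\theta\pi_i$. Conversely, put $X\theta=\langle X\theta_1,\dots,X\theta_d\rangle$ for each variable $X$ of $G$. By induction, $s\theta=\langle s\theta_1,\dots,s\theta_d\rangle$ for every term and atom $s$ of $G$. So $\theta$ maps $G$ into $S_\alpha$. □

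Suppose $G\preceq S_\alpha$, and let $\Gamma$ consist of the instances $G\theta_i$ of Lemma 1. Let $I$ be the least Herbrand model of $T\cup B\cup\Gamma$. It contains $M_0$. If it contains $M^\alpha_{i-1}$, it contains $a_i$, and hence $M^\alpha_i$. Therefore $h\in I$, and the number of uses of $G$ is at most the length of $\alpha$.

Conversely, let $\Gamma$ be a set of at most $d$ ground instances of $G$ with $T\cup B\cup\Gamma\models h$. Suppose that $a_1,\dots,a_{i-1}$ have been chosen and that $M=cl(B\cup\{a_1,\dots,a_{i-1}\})$ does not contain $h$. Since $M$ is a model of $T\cup B$, it falsifies a member of $\Gamma$. This member has its body in $M$ and its head outside $M$. Let $a_i$ be that head.

No member is chosen twice, so $h$ is reached after at most $d$ steps. The resulting sequence $\alpha$ is a staging, and $G\preceq S_\alpha$ by Lemma 1. □

### Proof of Theorem 2

Each $S_\alpha$ is now a hypothesis. Being a truncation of itself, it is an explanation.

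**Lemma 2:** $body(S_\alpha)\pi_i=live(M^\alpha_{i-1})$. If $\alpha\le\beta$, then $S_\alpha\preceq S_\beta$.

*Proof:* Every body literal of $S_\alpha$ has its first component in $M_0$, so all its components are live. Conversely, a live atom of $M^\alpha_{i-1}$ is the $i$-th component of a body literal: fill the other positions with an atom of $M_0$ that has the same predicate. For the second claim, apply Lemma 1 to $S_\alpha$ and $\beta$, taking for step $j$ the substitution $\pi_i$ given by Definition 3. □

(1) Every staging lies below a member of $R$. So $Sat^*(E)$ is a basis, by Theorem 1 and Lemma 2. A staging has length at most $N$, which gives the bound on variables. Extend each staging to an ordering of all $N$ ground $p$-atoms. Distinct stagings give distinct orderings, since neither is a prefix of the other. There are thus at most $N!$ stagings.

(2) The atom $h$ can occur only at the end of a staging. Delete it when it occurs. This map is injective, again because no staging is a proper prefix of another. Its values are sequences without repetition of the other $N-1$ atoms, and the number of these is

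$$\sum_{j=0}^{N-1}\frac{(N-1)!}{j!}=\lfloor e\,(N-1)!\rfloor .$$

(3) Theorem 1 gives $u\le N$ and shows that the stagings of length at most $u$ yield a basis. There are at most $(A+1)^u$ of them, and each yields at most $A^u+1\le(A+1)^u$ literals. □

### Proof of Theorem 3

A map $f:U^d\to U$ *preserves the counter* if, whenever some $d$-tuples satisfy a counter relation in every coordinate, their images satisfy that relation.

**Lemma 3:** Such a map is the projection onto one coordinate.

*Proof:* Since $f$ preserves $nand$, it maps $\{0,1\}^d$ into $\{0,1\}$ and commutes there with all Boolean operations. In particular $f(\mathbf 1)=1$, where $\mathbf 1=(1,\dots,1)$. As $\mathbf 1$ is the disjunction of the unit vectors, $f$ has value $1$ on one of them, say the $i$-th. By monotonicity, $f(b)=1$ for every Boolean tuple $b$ with $b_i=1$.

Since $f$ preserves $add$, we have $f(x+\mathbf 1)=f(x)+1$ modulo $n$. Given $x$, choose $t\ge0$ with $x_i+t=0$ modulo $n$, and put $y=x+t\mathbf 1$. Let $b$ be the Boolean tuple such that $null(y_j,b_j)$ holds for all $j$. Then $b_i=1$, so $f(b)=1$. Preservation of $null$ gives $f(y)=0$. Hence $f(x)+t=0$ modulo $n$, and $f(x)=x_i$. □

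Let $E$ carry a counter. The counter atoms of every $M^\alpha_i$ are then exactly those of $B$. If $\alpha$ has length $d$, each term $\langle\bar t\rangle$ with $\bar t\in U^d$ is the first argument of a $null$ literal of $S_\alpha$. These terms are distinct, since the $\pi_i$ recover $\bar t$. So $S_\alpha$ has exactly $n^d$ terms and at least $n^d$ literals.

**Lemma 4:** Let $E$ carry a counter, and let $\eta$ witness $S_\alpha\preceq S_\beta$. Then $\alpha\le\beta$. If $\alpha=\beta$, then $\eta$ fixes every variable of $S_\alpha$.

*Proof:* Write $\alpha=(a_i)$ and $\beta=(b_j)$. For each step $j$ of $\beta$, define $f_j(\bar t)=\langle\bar t\rangle\eta\pi_j$. Tuples that satisfy a counter relation in every coordinate form a body literal of $S_\alpha$, and $\eta\pi_j$ sends this literal into $M^\beta_{j-1}$. Thus $f_j$ preserves the counter.

By Lemma 3, $\eta\pi_j$ agrees on $S_\alpha$ with some $\pi_{i(j)}$. Applied to the head, this gives $a_{i(j)}=b_j$. Applied to the body, it gives $live(M^\alpha_{i(j)-1})\subseteq live(M^\beta_{j-1})$ by Lemma 2. So $\alpha\le\beta$.

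If $\alpha=\beta$, then $i(j)=j$, because the atoms of a staging are distinct. The image under $\eta$ of a variable $\langle\bar t\rangle$ is a term $\langle\bar s\rangle$ of $S_\alpha$, and $s_j=f_j(\bar t)=t_j$ for all $j$. □

(1) Let $\mathcal S$ be a basis and $\alpha\in R$. Since $S_\alpha$ is an explanation, some $\theta$ maps it into a clause $S\in\mathcal S$. Since $S$ is an explanation, some $\sigma$ maps it into $S_\beta$ for a $\beta\in R$. Lemma 4 gives $\alpha\le\beta$, so $\alpha=\beta$ by the choice of $R$.

By Lemma 4 again, $\theta\sigma$ fixes the variables of $S_\alpha$. Therefore $\theta$ sends them to distinct variables, and $S$ contains a variant of $S_\alpha$.

If the same $S$ serves for $\alpha'\in R$, then $S_{\alpha'}\preceq S\preceq S_\alpha$, so $\alpha'\le\alpha$ and $\alpha'=\alpha$. Hence $\mathcal S$ is at least as large as $Sat^*(E)$, with equality only if it consists of one variant of each $S_\alpha$, $\alpha\in R$.

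(2) The terms were counted above. Every explanation is a truncation of some $S_\alpha$ with $\alpha\in R$, so $u$ is at most the greatest length in $R$.

Conversely, let $\alpha\in R$. The explanation $S_\alpha$ needs at most $u$ uses, so $S_\alpha\preceq S_\beta$ for a staging $\beta$ of length at most $u$. Then $\alpha\le\beta$ by Lemma 4, and $\beta\le\alpha$ by maximality. Every atom of $\alpha$ thus occurs in $\beta$, and $\alpha$ has length at most $u$.

(3) By (1) and (2), every basis has a clause with at least $n^u$ literals. The upper bound is Theorem 2(3). □

### Proofs of Theorems 4 and 5

**Lemma 5:** If $live(M^\alpha_i)\ne live(M^\alpha_{i-1})$ for every step $i$ of a staging $\alpha$, then $\alpha\in R$.

*Proof:* It suffices to show that $\alpha\le\beta$ implies $\beta=\alpha$. Suppose that $\beta$ has a $j$-th atom $b_j$ and that the first $j-1$ atoms of $\alpha$ and $\beta$ agree. Then $M^\alpha_{j-1}=M^\beta_{j-1}$. Take $i$ as in Definition 3.

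Since $a_i=b_j\notin M^\alpha_{j-1}$, we have $i\ge j$. If $i>j$, then
$$live(M^\alpha_j)\subseteq live(M^\alpha_{i-1})\subseteq live(M^\alpha_{j-1}),$$
against the assumption. So $a_j=b_j$. By induction, $\beta$ is a prefix of $\alpha$, and hence equal to it. □

*Proof of Theorem 4:* The theory $T_r$ derives no $p$-atom. The stagings are therefore all the sequences of distinct $p$-atoms that end with $h$. There are $\lfloor e\,(N-1)!\rfloor$ of them, and $(N-1)!$ have length $N$.

Assuming $p(t_1,\dots,t_r)$ adds the live atom $q(t_1,\dots,t_r,t_1)$. This atom differs from $q(0,\dots,0,1)$ and from those added before. By Lemma 5, all stagings belong to $R$, and Theorem 3 applies. The terms are variables, since $\mathcal L$ has no constants. □

*Proof of Theorem 5:* Let $U'\supseteq U$ be the enlarged set of terms, and $cl'$ the closure over $U'$. We may ignore the counter atoms, which take part in no deduction. A map $\rho:U'\to U$ that fixes $U$ sends ground instances of $T$ to ground instances of $T$. It therefore sends $cl'(B\cup X)$ into $cl(B\cup X\rho)$. Taking $X=\emptyset$ shows that $E_n$ is a failure example.

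Let $p(\bar s)\in M_0$. Choose $r$-tuples $\bar w_1,\dots,\bar w_m$ made of $rm$ distinct elements of $U'\setminus U$. We make two choices of $\rho$.

- Send every $\bar w_i$ to $\bar s$. This shows that $h$ does not follow from $B$ and all the atoms $p(\bar w_i)$.
- Send $\bar w_j$ to the arguments of $h$, and every other $\bar w_i$ to $\bar s$. This shows that $p(\bar w_j)$ does not follow from $B$ and the other $p(\bar w_i)$.

In each case the contrary would give $h\in M_0$. So every ordering of the $p(\bar w_i)$, followed by $h$, is a staging of length $m+1$. All $p$-atoms are live, so these $m!$ stagings belong to $R$ by Lemma 5. Theorem 3 concludes the proof. □

### Proof of Theorem 6 and its corollary

We first express an arbitrary function $F:U^r\to U^{r+1}$ with counter literals, by the usual disjunctive normal form construction. Each literal computes a new variable, its last argument, from $\bar X=(X_1,\dots,X_r)$ and from variables already computed. We write $[P]$ for the truth value of $P$.

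1. Compute a bit from $X_1$ with $null$, and from it the values $1$ and $0$ with $nand$.
2. For each $l$, compute $X_l+1,\dots,X_l+n-1$. Applying $null$ to $X_l$ and to these values gives all bits $[X_l=t]$.
3. With $nand$, compute the $N$ bits $[\bar X=\bar t]$.
4. For each coordinate $F_l$ of $F$, compute the bits $[F_l(\bar X)=t]$ as disjunctions. Each bit of step 3 enters exactly one of them. From these, compute the bits $[F_l(\bar X)\ge t]$ for $t=n-1,\dots,1$ in turn.
5. Add these $n-1$ bits to $0$, which gives $Y_l=F_l(\bar X)$.

For fixed $r$, this conjunction $C_F$ has $O(N)$ literals. For every value of $\bar X$ it has exactly one solution in the counter, and in that solution $\bar Y=F(\bar X)$.

(1) Let $w=(a_1,\dots,a_N)$ be an ordering of all ground $p$-atoms with $a_N=h$. It is a staging. Put $q_0=q(0,\dots,0,1)$, and let $q_j$ be the $q$-atom that $T_r$ derives from $a_j$. The atoms $q_0,\dots,q_N$ are distinct. Let $F_w$ send the arguments of $a_j$ to those of $q_{j-1}$, and define

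$$G_w:\quad p(\bar X)\leftarrow C_{F_w}\wedge q(\bar Y).$$

The ground instances of $G_w$ whose counter literals are true derive $a_j$ from $q_{j-1}$, for $j=1,\dots,N$. Hence $G_w$ explains $E_{r,n}$. It has $O(N)$ literals and is determinate by construction. Every variable is computed from $\bar X$, and step 2 links each $X_l$ to the variable that holds $1$. So $G_w$ is strongly connex. Up to renaming, its head is that of $E_{r,n}$. Let $W$ be the set of these $(N-1)!$ clauses.

(2) No $S\in\mathcal S$ is a tautology, since $T_r\not\models E_{r,n}$. We use the following result of [Gottlob 87]: a clause that cannot be resolved with itself implies a non-tautological clause only if it θ-subsumes it. The predicate $p$ does not occur in the body of $G_w$, so each $G_w$ subsumes a member of $\mathcal S$.

Suppose that $w\ne w'$, and that $G_w$ and $G_{w'}$ map into the same $S$ with their heads on the same literal. Let $G$ have head $p(\bar X)$ and both bodies, with the variables outside $\bar X$ renamed apart. The two substitutions agree on $\bar X$. So $G$ subsumes $S$, and $G$ explains $E_{r,n}$.

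Let $j$ be the first position at which $w$ and $w'$ differ, and put $M=M^w_{j-1}=M^{w'}_{j-1}$. This is a model of $T_r\cup B$ that does not contain $h$. Its $q$-atoms are $q_0,\dots,q_{j-1}$. A ground instance of $G$ whose body lies in $M$ therefore has its head in

$$\{a_1,\dots,a_j\}\cap\{a'_1,\dots,a'_j\}=\{a_1,\dots,a_{j-1}\}\subseteq M.$$

So $M$ is also a model of $G$, a contradiction. Distinct orderings thus need distinct occurrences of positive literals in $\mathcal S$. □

*Proof of the corollary:* Theorem 2 gives the upper bound $2^{O(n^r\log n)}$. A clause with at most $k$ literals has $O(k)$ variables, so listing all such explanations up to renaming gives the upper bound $2^{O(k\log k)}$.

For the lower bound, let $n'$ be the largest integer with $n'\le n$ and $\kappa n'^r\le k$. For large $\mu$ we have $n'\ge\max(r,2)$ and $n'^r\ge\mu/(2^r\kappa)$. Apply Theorem 6 to $E_{r,n'}$. □

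### Proof of Theorem 7

With arity at most two, $N$ and $A$ are polynomial in the size of the input. The closures, the stagings and the clauses $S_\alpha$ can all be computed in exponential time. We then guess a substitution from each $S_\alpha$ into $S_{(h)}$ and check it. By Theorem 1 this decides the problem, which is thus in NEXPTIME.

For hardness we use Theorem 1 of [ten Cate and Dalmau 12]: given finite directed graphs $D_1,\dots,D_m$ and $D_0$, it is NEXPTIME-hard to decide whether the direct product $D_1\times\dots\times D_m$ has a homomorphism to $D_0$.

We may assume that $m\ge2$ and that the vertex sets are disjoint. Treat the vertices as variables, and take constants $c_0,\dots,c_m$. The theory is the clause

$$p(c_0)\leftarrow p(c_1)\wedge\dots\wedge p(c_m).$$

The example $E$ has head $p(c_0)$. For $0\le i\le m$, its body contains $in(c_i,V)$ for each vertex $V$ of $D_i$, and $edge(V,V')$ for each edge of $D_i$.

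Saturation adds nothing, so $S_{(h)}$ is a variant of $E$. At every stage the live atoms are those of $B$. A staging contains $p(c_0)$ or all of $p(c_1),\dots,p(c_m)$. It therefore lies below $(h)$ or below the staging $\gamma=(p(c_1),\dots,p(c_m))$. By Theorem 1 and Lemma 2, Saturation is complete on $E$ iff $S_\gamma\preceq E$.

The head of $S_\gamma$ is $p(Z)$, where $Z=X_{c_1\dots c_m}$. Each vertex $\bar v$ of the product gives a variable $X_{\bar v}$. The body literals that contain $Z$ or one of these variables are exactly the literals $in(Z,X_{\bar v})$ and the $edge$ literals of the product.

A substitution that maps $S_\gamma$ into $E$ sends $Z$ to $c_0$, and so restricts to a homomorphism from the product to $D_0$. Conversely, such a homomorphism extends to a substitution from $S_\gamma$ into $E$: send $Z$ to $c_0$, and map all remaining variables by $\pi_1$ followed by deskolemisation. □
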